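# Estimating Relative Density from Distances with Errors of Unknown Law

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $P$ be the common distribution of a stationary ergodic sequence in a separable metric space. Let $x,y$ be points of its support at which the ratio of the probabilities of spheres of radius $r$ has a limit $R(x,y)\in[0,\infty]$ as $r\to0$. For $0<R<\infty$, and under a differentiability condition, MacQueen showed that a ratio of kernel sums tends to $R$ as first the sample size $n$ and then a window parameter $b$ increase. We determine exactly which continuous non-increasing kernels have this property with no condition on $P$. For these kernels and i.i.d. data, we determine which non-random windows $b_n\to\infty$ are consistent for every $P$.

The main result is that the distances need not be observed. They may pass through an unknown continuous increasing scale and then receive an additive error of arbitrary unknown law, provided the error is independent of the object measured and has the same law at $x$ and at $y$. A modified estimate still tends to $R$ a.s. in the iterated limit. For i.i.d. data it does so along any $b_n\to\infty$ with $b_n^3=o(\log n)$. For i.i.d. data and bounded distances, under Hölder and small sphere conditions with known constants, we find the minimax rate. It is the same for an unknown error law, with a bound on its spread, as for errors known to be standard normal.

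**1. Introduction.** This paper strengthens the consistency theorem in MacQueen's *Estimating Relative Density on a Metric Space*. Let $X_1,X_2,\ldots$ be stationary and ergodic, with distribution $P$ on a separable metric space $(M,d)$. Write $S(x,r)=\{v:d(x,v)\le r\}$. The relative density is

$$R(x,y)=\lim_{r\to0}\frac{P(S(x,r))}{P(S(y,r))}.$$

MacQueen's Theorem 1 recovers $R$ from the distances $d(x,X_i)$ and $d(y,X_i)$. It assumes that $R$ is finite and positive, that the sphere probabilities have a positive derivative near $r=0$, and that the distances are known exactly.

The last assumption is the most serious for the applications he proposed, in which distances are supplied by human judges. The relative density depends only on arbitrarily small distances, and these are swamped by an error of any fixed size. Nor is the law of a judge's error likely to be known. We remove all three assumptions.

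Quantities related to $R$ are estimated, from error-free functional data, by Ferraty, Kudraszow and Vieu (2012) and Bongiorno and Goia (2017). The usual kernel theory for such data, as in Ferraty and Vieu (2006), takes kernels of bounded support and windows tied to the small sphere probabilities. In Euclidean space, Greblicki, Krzyżak and Pawlak (1984) give sufficient tail conditions for kernels of unbounded support. The sufficiency half of our Theorem 1 is an elementary argument of the same kind. Its point, and that of Theorem 2, is that the conditions are also necessary.

For measurement error the closest work known to us is that of Meister (2007) and of Gassiat, Le Corff and Lehéricy (2022). Both use analytic continuation, as we do. Meister treats compactly supported densities when the characteristic function of the error is known on an interval. Gassiat, Le Corff and Lehéricy allow an unknown error law, but need independent error components and a signal with light tails and suitably dependent components. Our Theorem 3 needs none of these conditions, and asks instead that two errors have the same law. In our model the distribution of the signal is not identifiable (Section 5), so $R$ cannot be found by first recovering that distribution.

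**2. The method.** Let $M_0$ be the support of $P$. Let $M^*$ consist of the pairs in $M_0\times M_0$ for which $R(x,y)$ exists in $[0,\infty]$. A *kernel* is a continuous non-increasing function $K$ on $[0,\infty)$ with $K(0)>0$ and $K(t)\to0$ as $t\to\infty$. MacQueen's estimate is

$$R_{n,b}(x,y)=\sum_{i=1}^nK(bd(x,X_i))\Big/\sum_{i=1}^nK(bd(y,X_i)),\tag{1}$$

where we put $a/0=\infty$ for $a>0$, and $0/0=1$.

Call $K$ *steep* if there is no sequence $t_i\to\infty$ with $K(t_i)>0$ such that

$$\sup_i K(st_i)/K(t_i)<\infty\quad\text{for every }s\in(0,1).\tag{2}$$

Kernels of bounded support are steep. So are those with $K(2t)/K(t)\to0$, such as the exponential and the normal. The kernels $(1+t)^{-a}$ are not.

To describe errors, fix $(x,y)\in M^*$ and suppose that we see only the *scores*

$$Y_i=\eta_i\,\psi(d(x,X_i))+\varepsilon_i,\qquad Z_i=\eta_i'\,\psi(d(y,X_i))+\varepsilon_i'.\tag{3}$$

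The assumptions of this model are as follows.

- The scale $\psi$ is continuous and strictly increasing, with $\psi(0)=0$.
- The vectors $(X_i,\eta_i,\varepsilon_i,\eta_i',\varepsilon_i')$ form a stationary ergodic sequence.
- For each $i$, the variables $X_i,\eta_i,\varepsilon_i$ are independent, and $\eta_i>0$.
- The triple $(X_i,\eta_i',\varepsilon_i')$ has the same law as $(X_i,\eta_i,\varepsilon_i)$.

The scale and the error laws are unknown. No moments are assumed, and the primed errors may depend on the unprimed ones. By the *i.i.d. case* we mean that the vectors above are i.i.d.

Let $G$ be the law of $\varepsilon_1$. Let $\mu$ and $\nu$ be the laws of $\eta_1\psi(d(x,X_1))$ and $\eta_1\psi(d(y,X_1))$. For a measure $A$ on $[0,\infty)$ write $A(u)=A([0,u])$ and $L_A(z)=\int e^{-zu}A(du)$. A hat denotes a characteristic function. Thus $Y_1$ and $Z_1$ have characteristic functions $f=\hat\mu\hat G$ and $g=\hat\nu\hat G$.

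Suppose for a moment that $Ee^{-b\varepsilon_1}<\infty$. This factor cancels from the limit of $\sum e^{-bY_i}/\sum e^{-bZ_i}$, which is therefore $L_\mu(b)/L_\nu(b)$. So the exponential kernel disregards the additive error.

Without moments the cancellation has to be arranged differently. We look for probability measures $A,B$ on $[0,\infty)$ with $f\hat B=g\hat A$. This is the cross-relation used for blind channel identification by Xu, Liu, Tong and Kailath (1995). It has many solutions besides $(\mu,\nu)$. But $\hat G\ne0$ near the origin, and analytic continuation will show that every solution has $L_A/L_B=L_\mu/L_\nu$. Only this ratio is needed.

**3. The Estimates.** We begin with exact distances. All proofs are in the Appendix.

**Theorem 1.** (a) If $K$ is steep, then with probability one

$$\lim_{b\to\infty}\lim_{n\to\infty}R_{n,b}(x,y)=R(x,y)\tag{4}$$

for all $(x,y)\in M^*$ simultaneously. If $K$ is any integrable kernel, the same holds for those pairs in $M^*$ with $\liminf_{r\to0}P(S(x,r))/r>0$.

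(b) If $K$ is not steep, there are a distribution $P$ on the line with a continuous density, and a pair with $R(x,y)=2$, for which (4) fails a.s.

The second sentence of (a) contains MacQueen's Theorem 1, since a positive derivative at $r=0$ gives the required lower bound. Part (b) shows that for general kernels this positivity cannot simply be dropped. It is restrictive, failing for every bounded density in the plane. Part (a) also covers two cases he left aside: the values $R=0,\infty$, and atoms which are not separated from one another.

**Theorem 2.** Let $K$ be steep, let the $X_i$ be i.i.d., and let $b_n\to\infty$ be non-random. Then $R_{n,b_n}(x,y)\to R(x,y)$ in probability for every $M$, $P$ and $(x,y)\in M^*$ if and only if there is no subsequence along which $nK(\delta b_n)$ is bounded for every $\delta>0$. The convergence is a.s. if $nK(\delta b_n)/\log n\to\infty$ for some $\delta>0$.

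Now consider the scores (3). Let $f_n,g_n$ be the empirical characteristic functions of $Y_1,\ldots,Y_n$ and $Z_1,\ldots,Z_n$. For probability measures $A,B$ on $[0,\infty)$ put

$$D_n(A,B)=\int_{-1}^1|f_n\hat B-g_n\hat A|\,dt .$$

Given $b\ge1$, choose $(A_n,B_n)$ to minimize $D_n$, to within $1/n$, subject to $A(b)+B(b)\ge1$. This is a convex problem. The estimate is

$$\hat R_{n,b}=L_{A_n}(b)/L_{B_n}(b).\tag{5}$$

For a measurable choice, list the pairs of finitely supported distributions with rational atoms and weights, and take the first that qualifies. One does, since $D_n$ is weakly continuous and every admissible pair is a weak limit of admissible pairs on the list, obtained by moving mass to the left.

The sampling error is measured by

$$e_n=\int_{-1}^1\big(|f_n-f|+|g_n-g|\big)\,dt .$$

Define also the kernel $K_\eta(t)=Ee^{-t\eta_1}$. When there is no multiplicative error, $K_\eta(t)=e^{-t}$, which is steep.

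**Theorem 3.** Assume the model (3), with $G$ arbitrary.

(a) If $K_\eta$ is steep, then $\lim_{b\to\infty}\lim_{n\to\infty}\hat R_{n,b}=R(x,y)$ a.s.

(b) If $K_\eta$ is steep, then with probability one $e_n\to0$, and $\hat R_{n,b_n}\to R(x,y)$ for every sequence $b_n\to\infty$ with $b_n^3=o(|\log(e_n+1/n)|)$. In the i.i.d. case it suffices that $b_n\to\infty$ and $b_n^3=o(\log n)$.

(c) If $K_\eta$ is not steep, the conclusion of (a) fails for some $P$ on the line and some pair in $M^*$, with $\psi(r)=r$.

Under ergodicity alone the permitted windows in (b) depend on the process. This is to be expected from Adams and Nobel (1998), who show that no density estimate is consistent for all ergodic processes, even without errors.

**4. The attainable accuracy.** Take $\eta_i=\eta_i'=1$, so that $R(x,y)=\lim_{u\to0}\mu(u)/\nu(u)$. Fix $\alpha>0$, $\gamma\ge0$, $m\ge1$ and $C\ge2$. Let $\mathcal C$ be the class of pairs $(\mu,\nu)$ of probability measures on $[0,1]$ such that, for some number $R$ and all $0<u\le1$,

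$$|\mu(u)-R\nu(u)|\le Cu^\alpha\nu(u),\tag{6}$$

and

$$u^m/C\le\nu(u)\le Cu^m\quad\text{if }\gamma=0,\qquad\qquad \nu(u)\ge\exp(-Cu^{-\gamma})\quad\text{if }\gamma>0.\tag{7}$$

The case $\gamma=0$ corresponds to dimension $m$. The case $\gamma>0$ allows the exponentially small spheres common in function spaces.

List a countable weakly dense subset of $\mathcal C$. Take the first pair on the list which minimizes $D_n$ over $\mathcal C$ to within $1/n$, and let $\tilde R_n$ be the number attached to it by (6). This estimate uses the constants of $\mathcal C$, but no information about $G$. Put

$$\beta=\frac{2\alpha}{2\gamma+1},\qquad \rho_n=\Big(\frac{\log\log n}{\log n}\Big)^{\beta}.$$

**Theorem 4.** Consider the i.i.d. case of (3), with $\eta_i=\eta'_i=1$ and $(\mu,\nu)\in\mathcal C$. Let $0<\tau\le1$. There are positive constants $c_1,c_2,n_0$, depending only on $\mathcal C$ and $\tau$, for which the following hold when $n\ge n_0$.

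(a) If $|\hat G|\ge1/4$ on $[-\tau,\tau]$, then $E|\tilde R_n-R|\le c_1\rho_n$.

(b) Every estimate based on the first $n$ pairs of scores has mean absolute error at least $c_2\rho_n$ in some such model. This is so even if it is known that $\psi(r)=r$ and that the additive errors are independent standard normal variables.

Every law $G$ satisfies the condition in (a) for some $\tau$, and any tight family of laws does so with a common $\tau$. The standard normal satisfies it for all $\tau\le1$. So $\rho_n$ is the minimax rate both for unknown errors and for known normal errors. It is slow, but by (b) this is a property of the problem.

**5. Interpretation of the results.** The scores do not determine the sphere probabilities. To see this, take $\psi(r)=r$ and $\eta_i=\eta_i'=1$, and let $\varepsilon_i=\varepsilon_i'$ be i.i.d. uniform on $[0,1]$, independent of the $X$ sequence. Give $M\times[0,1]$ the sum of the two metrics. Then $Y_i$ and $Z_i$ are the *exact* distances from $(X_i,\varepsilon_i)$ to $(x,0)$ and $(y,0)$. An observer cannot tell an error of judgment from an additional attribute of the objects. The two descriptions have different sphere probabilities, and Theorem 3 estimates the relative density which they share.

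MacQueen's conditional odds ratio is a relative density for blocks of successive observations under the maximum metric. The blocks are again stationary and ergodic. Hence Theorem 1 applies to it, and so does Theorem 3 when the distances between blocks are scored as in (3).

**6. Illustrative applications.**

**6.1. Windows which suit every distribution.** For $K(t)=e^{-t}$ the condition of Theorem 2 is $b_n=O(\log n)$. For the normal kernel it is $b_n=O(\sqrt{\log n})$. In both cases $nK(\delta b_n)\ge K(0)\sqrt n$ for small $\delta$ and large $n$, so the convergence is a.s. Thus one fixed sequence of windows serves for i.i.d. data in every separable metric space, however small the sphere probabilities may be. For a kernel of bounded support no sequence does.

**6.2. Distances reported by a judge.** Suppose a judge perceives distance on a power scale of unknown exponent. Suppose also that the judge makes a lognormal proportional error, and a Cauchy additive error of unknown center and spread.

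The distribution function $\Lambda$ of a lognormal variable satisfies $\Lambda(u/2)/\Lambda(u)\to0$ as $u\to0$. Lemma 1 below, with the exponential kernel, $U=2\eta_1$ and $V=\eta_1$, gives $K_\eta(2t)/K_\eta(t)\to0$. Hence (5) is consistent in the sense of Theorem 3, although it uses none of these facts about the judge.

The same holds if $\eta_1\ge c>0$, since then $K_\eta(2t)\le e^{-ct}K_\eta(t)$. For a gamma distributed proportional error, $K_\eta$ has a power tail and the estimate can fail.

## APPENDIX.

**Proof of Theorem 1.**

**Lemma 1.** Let $U,V\ge0$ have distribution functions $F_1,F_2$ which are positive on $(0,\infty)$, with $F_1(u)/F_2(u)\to R\in[0,\infty]$ as $u\to0$. Suppose that $K$ is steep, or that $K$ is integrable and $\liminf_{u\to0}F_1(u)/u>0$. Then $EK(bU)/EK(bV)\to R$ as $b\to\infty$.

Write $k_1(b),k_2(b)$ for the two expectations. Both are positive. There is a finite measure $\lambda$ without atoms such that $K(t)=\lambda([t,\infty))$, and Fubini's theorem gives $k_j(b)=\int F_j(t/b)\lambda(dt)$.

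Let $w=R/(1+R)\in[0,1]$. Given $\zeta>0$, choose $\delta>0$ so that $|F_1-w(F_1+F_2)|\le\zeta(F_1+F_2)$ on $(0,\delta]$. The left side is at most 1 everywhere. Hence

$$|k_1-w(k_1+k_2)|\le\zeta(k_1+k_2)+K(b\delta).$$

It remains to show that $K(b\delta)/k_1(b)\to0$, for then $k_1/(k_1+k_2)\to w$.

If this fails, there are $c>0$ and $b_i\to\infty$ with $k_1(b_i)\le cK(t_i)$, where $t_i=b_i\delta$. For $0<s<1$ we have $k_1(b_i)\ge F_1(s\delta)K(st_i)$. So (2) holds, and $K$ is not steep. Under the alternative hypothesis, choose $t_0>0$ with $K(t_0)>0$. Then $k_1(b)\ge K(t_0)F_1(t_0/b)\ge c'/b$ for large $b$. Also $bK(b\delta)\to0$, because $K$ is monotone and integrable. This proves the lemma.

By the ergodic theorem and separability, the empirical distributions converge weakly to $P$ with probability one. On that event, for all $b>0$ and all $x,y\in M_0$,

$$R_{n,b}(x,y)\to EK(bd(x,X_1))/EK(bd(y,X_1)).\tag{8}$$

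Lemma 1 now gives (a).

For (b), take a sequence satisfying (2), and call the supremum there $Q(s)$. Then $Q\ge1$ and $Q$ is non-increasing. Let $\sigma$ be the distribution on $[-1/8,1/8]$ with density proportional to

$$(1/8-|v|)\int_0^{|v|}\frac{ds}{Q(s)}.$$

The integral is at most $|v|/Q(|v|)$, so $a=\int Q(|v|)\sigma(dv)$ is finite. Let $P$ give weight $2/3$ to $\sigma$ and weight $1/3$ to its translate by $1/2$. Take $x=0$ and $y=1/2$. Then $R(x,y)=2$.

Put $p=\int K(b|v|)\sigma(dv)$ and $q=\int K(b|v-1/2|)\sigma(dv)$, so that $q\ge K(b)$. By symmetry the limit in (8) is $(2p+q)/(p+2q)$. At $b=t_i$ we have $p\le aK(t_i)\le aq$. The limit is therefore at most $(2a+1)/(a+2)<2$ for every $i$. ∎

**Proof of Theorem 2.** Let $k_n=EK(b_nd(x,X_1))$. For every $\delta>0$,

$$nk_n\ge P(S(x,\delta))\,nK(\delta b_n).$$

So the stated condition forces $nk_n\to\infty$. Let $0<\zeta<1$. By Bernstein's inequality, the numerator of (1) differs from its mean $nk_n$ by more than $\zeta nk_n$ with probability at most $2\exp(-\zeta^2nk_n/(3K(0)))$. The same argument applies to the denominator. Lemma 1 gives convergence in probability. Under the stronger condition the bounds are summable, which gives a.s. convergence.

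Conversely, suppose that along a subsequence $nK(\delta b_n)$ is bounded for every $\delta$. It then tends to 0 along that subsequence for every $\delta$. Otherwise a further subsequence of the numbers $\delta b_n$ would satisfy (2).

Start with $r_0=1$ and $n_0=1$. For $j\ge1$, choose $n_j\ge2n_{j-1}$ in the subsequence with $n_jK(r_{j-1}b_{n_j})\le1/j$. Then choose $0<r_j<r_{j-1}/2$ with $K(r_jb_{n_j})\ge K(0)/2$. Let $\sigma$ put mass $1/n_j$ at $r_j$ for $j\ge1$, and any remaining mass at $r_0$. Let $P$ be the average of $\sigma$ and its translate by 3. Then $R(0,3)=1$.

Consider the event that exactly one of the first $n_j$ observations equals $r_j$ and none lies in $[3,3+r_j]$. This interval has probability at most $1/n_j$. So the event has probability at least $\frac12(1-3/(2n_j))^{n_j-1}$, which tends to $\frac12e^{-3/2}$. On the event, the numerator of (1) is at least $K(0)/2$ and the denominator is at most $1/j$. Convergence in probability therefore fails. ∎

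**Proof of Theorem 3.** Choose $0<\tau\le1$ with $|\hat G|\ge1/4$ on $[-\tau,\tau]$. Define $D$ as $D_n$ was defined, with $f,g$ in place of $f_n,g_n$.

**Lemma 2.** Let $A,B$ be probability measures on $[0,\infty)$. If $z=a+iv$ with $a\ge1$ and $|v|\le1$, then

$$|L_\mu(z)L_B(z)-L_\nu(z)L_A(z)|\le2\,\big(D(A,B)/\tau\big)^{\tau/(8a)}.$$

The function $\Phi=(L_\mu L_B-L_\nu L_A)/2$ is analytic in the right half-plane, continuous on its closure, and bounded by 1. We may suppose it is not identically zero. The classical Poisson inequality for bounded analytic functions (Garnett (1981), Chapter II) states that

$$\log|\Phi(z)|\le\frac1\pi\int_{-\infty}^\infty\frac{a}{a^2+(t-v)^2}\log|\Phi(it)|\,dt .$$

The logarithm is nowhere positive. For $|t|\le\tau$ its weight is at least $a/(\pi(a^2+4))\ge1/(16a)$. Keeping only this range and using Jensen's inequality,

$$\log|\Phi(z)|\le\frac{\tau}{8a}\log\Big(\frac1{2\tau}\int_{-\tau}^\tau|\Phi(it)|\,dt\Big).$$

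On the same range, $|f\hat B-g\hat A|(t)=2|\hat G(t)||\Phi(-it)|\ge|\Phi(-it)|/2$. So the last integral is at most $2D(A,B)$, and the lemma follows.

With probability one the empirical distributions of the two score sequences converge weakly. On that event $e_n\to0$, by dominated convergence.

Choose $b_0\ge1$ with $\mu(b_0)+\nu(b_0)\ge1$, and let $b\ge b_0$. Then $(\mu,\nu)$ is admissible in the minimization. Since $|D_n-D|\le e_n$ for all pairs, and $D(\mu,\nu)=0$,

$$D(A_n,B_n)\le2e_n+1/n.\tag{9}$$

Every admissible pair has $L_A(b)+L_B(b)\ge e^{-b^2}$. With all transforms evaluated at $b$, Lemma 2 gives

$$\left|\frac{L_\mu}{L_\mu+L_\nu}-\frac{L_{A_n}}{L_{A_n}+L_{B_n}}\right|
=\frac{|L_\mu L_{B_n}-L_\nu L_{A_n}|}{(L_\mu+L_\nu)(L_{A_n}+L_{B_n})}
\le2e^{2b^2}\Big(\frac{2e_n+1/n}{\tau}\Big)^{\tau/(8b)}.\tag{10}$$

Hence, for every $b\ge b_0$,

$$\lim_n\hat R_{n,b}=\frac{L_\mu(b)}{L_\nu(b)}=\frac{EK_\eta(b\psi(d(x,X_1)))}{EK_\eta(b\psi(d(y,X_1)))}.\tag{11}$$

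For small $u>0$, the event $\psi(d(x,X_1))\le u$ has probability $P(S(x,\psi^{-1}(u)))$, and similarly for $y$. If $K_\eta$ is steep, Lemma 1 therefore shows that (11) tends to $R(x,y)$. This proves (a). If it is not, the example of Theorem 1(b) with $K=K_\eta$ proves (c).

The right side of (10) also tends to 0 along any sequence with $b_n^3=o(|\log(e_n+1/n)|)$. This gives the first assertion of (b). In the i.i.d. case, $f_n(t)-f(t)$ and $g_n(t)-g(t)$ are averages of bounded independent centered variables. Their fourth moments are $O(n^{-2})$ uniformly in $t$, so $Ee_n^4=O(n^{-2})$ by Hölder's inequality. By the Borel–Cantelli lemma, a.s. $e_n\le n^{-1/8}$ for all large $n$. This completes (b). ∎

**Proof of Theorem 4.** Constants here depend only on $\mathcal C$ and $\tau$. We use two classical facts about a polynomial $p$ of degree at most $N$ (see Borwein and Erdélyi (1995)).

- *Markov's inequality.* On an interval of length $\ell$, $\max|p'|\le(2N^2/\ell)\max|p|$.
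- *Chebyshev's inequality.* If $|p|\le1$ on $[-1,1]$, then $|p(v)|\le T_N(|v|)$ for real $v$ with $|v|\ge1$, where $T_N$ is the Chebyshev polynomial.

From $T_N(\cosh\theta)=\cosh N\theta$ we also have, for $v\ge0$,

$$\tfrac12(1+\sqrt{2v})^N\le T_N(1+v)\le e^{N\sqrt{2v}}.\tag{12}$$

*Part (a).* Let $(A,B)\in\mathcal C$ be the pair which defines $\tilde R_n$, and let $W(u)=(\nu*B)(u)$. Then

$$\nu(u/2)B(u/2)\le W(u)\le\nu(u)B(u).\tag{13}$$

**Lemma 3.** For all large $N$ there is a polynomial $J$ of degree at most $N$, non-negative on $[0,2]$, such that $I=\int_0^2JW\,du$ is positive and

$$\max_{[0,2]}J\le4^NI,\qquad\int_0^2u^\alpha JW\,du\le cN^{-\beta}I.$$

Suppose first that $\gamma=0$. Fix an integer $q>2m+\alpha+1$ and let $k=\lfloor N/q\rfloor$. Take the Jackson kernel

$$J(u)=\Big(\frac{\sin k\theta}{k\sin\theta}\Big)^{2q},\qquad u=2\sin^2\theta,\quad0\le\theta\le\pi/2 .$$

It is a polynomial in $u$ of degree $q(k-1)$. It satisfies $J\le\min\{1,(2/(k^2u))^q\}$, and $J\ge(2/\pi)^{2q}$ for $u\le k^{-2}$. By (7) and (13), $W(u)$ lies between two constant multiples of $u^{2m}$ on $[0,2]$. Thus

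$$I\ge c'k^{-2(2m+1)},\qquad \int_0^2 u^\alpha JW\,du\le c''k^{-2(2m+\alpha+1)},$$

and both assertions follow.

Suppose next that $\gamma>0$. Let $k=\lfloor N/2\rfloor$ and $r=aN^{-2/(2\gamma+1)}$, with $a$ to be fixed, and let $N$ be so large that $r\le1$. Take $J(u)=T_k(1+r-u)^2$. Then $J\le1$ on $[r,2]$, and $J\le T_k(2)^2\le4^N$ on $[0,2]$. By (12), $J\ge e^{k\sqrt r}/4$ on $[0,r/2]$. Integrating over $[r/4,r/2]$ and using (7) and (13),

$$I\ge\frac r{16}\exp\big(k\sqrt r-2C8^\gamma r^{-\gamma}\big).$$

The exponent is at least $(\sqrt a/3-2C8^\gamma a^{-\gamma})N^{2\gamma/(2\gamma+1)}$. Fix $a$ so that the coefficient is positive. Then $I\ge r^{-\alpha}\ge1$ for large $N$. Splitting the integral at $r$ gives

$$\int_0^2u^\alpha JW\,du\le r^\alpha I+2^{\alpha+1}\le(1+2^{\alpha+1})r^\alpha I .$$

This proves the lemma.

Put $\Delta(u)=(\mu*B)(u)-(\nu*A)(u)$, which vanishes for $u\ge2$. Inequality (6) extends to all $u\ge0$. Convolve it with $B$, and convolve the corresponding inequality for $(A,B)$ with $\nu$. The result is

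$$|\Delta(u)-(R-\tilde R_n)W(u)|\le2Cu^\alpha W(u).\tag{14}$$

Suppose $D(A,B)\le\tau$, and write $\zeta=2(D(A,B)/\tau)^{\tau/24}$. We have

$$\int_0^2e^{-zu}\Delta(u)\,du=\frac{L_\mu(z)L_B(z)-L_\nu(z)L_A(z)}{z}.$$

By Lemma 2 this is at most $\zeta$ in modulus on the disc $|z-2|\le1$. Cauchy's estimates give

$$\Big|\int_0^2u^je^{-2u}\Delta(u)\,du\Big|\le j!\,\zeta,\qquad j=0,1,\ldots.$$

By Markov's inequality, $|J^{(j)}(0)|\le N^{2j}\max_{[0,2]}J$. Expanding $J$ about 0 and using Lemma 3,

$$\Big|\int_0^2Je^{-2u}\Delta\,du\Big|\le(N+1)(2N)^{2N}\zeta I .$$

Now multiply (14) by $Je^{-2u}$ and integrate over $[0,2]$. This yields

$$e^{-4}|R-\tilde R_n|\le(N+1)(2N)^{2N}\zeta+2CcN^{-\beta}.\tag{15}$$

The bound (9) holds for $(A,B)$, since $(\mu,\nu)\in\mathcal C$. So on the event $e_n\le n^{-1/4}$ we have $D(A,B)\le\tau$ for large $n$, and $\zeta=O(n^{-\tau/96})$. Take $N=\lfloor\tau\log n/(400\log\log n)\rfloor$. Then $(N+1)(2N)^{2N}=n^{\tau/200+o(1)}$, and the right side of (15) is $O(\rho_n)$.

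Finally $Ee_n\le4n^{-1/2}$, so the complementary event has probability at most $4n^{-1/4}$. Both $R$ and $\tilde R_n$ lie in $[0,1+C]$, by (6) at $u=1$. This proves (a).

*Part (b).* We use two distributions with matching moments, obtained by duality as in Lepski, Nemirovski and Spokoiny (1999). Let $\sigma$ be the distribution on $[0,1]$ with $\sigma(u)=u^m$ if $\gamma=0$, and $\sigma(u)=\exp(1-u^{-\gamma})$ if $\gamma>0$. The next lemma is a restricted range inequality of the kind studied by Mhaskar and Saff (1985).

**Lemma 4.** There is $a>0$ such that, for large $N$ and $r=aN^{-2/(2\gamma+1)}$, every polynomial $p$ of degree at most $N$ satisfies

$$\int_0^r|p|\,d\sigma\le\int_r^1|p|\,d\sigma .$$

If $\gamma=0$, let $H=\max_{[0,1]}|p|$. By Markov's inequality, $|p|\ge H/2$ on an interval of length $1/(4N^2)$. As $m\ge1$, this interval has mass at least $(4N^2)^{-m}$. With $r=1/(16N^2)$,

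$$\int_0^r|p|\,d\sigma\le Hr^m\le2\cdot4^{-m}\int_0^1|p|\,d\sigma\le\tfrac12\int_0^1|p|\,d\sigma,$$

which is the assertion.

If $\gamma>0$, suppose $r\le1/4$ and let $H=\max_{[2r,1]}|p|$. On $[2r,1]$ the density of $\sigma$ is at least $\gamma\sigma(2r)$, and $|p|\ge H/2$ on a subinterval of length $1/(8N^2)$. So the right side in the lemma is at least $H\gamma\sigma(2r)/(16N^2)$. By Chebyshev's inequality and (12), the left side is at most $H\sigma(r)T_N(1+8r)\le H\sigma(r)e^{4N\sqrt r}$. It is therefore enough that

$$(1-2^{-\gamma})r^{-\gamma}-4N\sqrt r\ge\log(16N^2/\gamma).$$

For small fixed $a$, the left side is a positive multiple of $N^{2\gamma/(2\gamma+1)}$. This proves the lemma.

Regard the polynomials of degree at most $N$ as a subspace of $L^1((r,1],\sigma)$. By Lemma 4, the functional $p\mapsto-\int_0^rp\,d\sigma$ has norm at most 1 on this subspace. By the Hahn–Banach theorem it is represented by a function $h$ on $(r,1]$ with $|h|\le1$. Put $h=1$ on $[0,r]$. Then

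$$\int_0^1u^jh\,d\sigma=0,\qquad j=0,\ldots,N.\tag{16}$$

Let $\delta=r^\alpha/2$, $\sigma_0=\sigma$ and $d\sigma_1=(1+\delta h)\,d\sigma$. Both are probability measures.

Take the line with the metric $\min(|u-v|,1)$, and let $x=0$ and $y=3$. For $l=0,1$, let $P_l$ be the average of $\sigma_l$ and the translate of $\sigma$ by 3. Under $P_l$, the laws $\mu$ and $\nu$ are $\sigma_l/2$ and $\sigma/2$, each with an added mass $1/2$ at 1. So (7) holds. For $u\le r$, the ratio $\mu(u)/\nu(u)$ equals $1+l\delta$. For $u>r$ it differs from this value by at most $2\delta\le u^\alpha$. Hence both pairs belong to $\mathcal C$, with $R=1$ and $R=1+\delta$ respectively.

Let $\varphi$ be the standard normal density. The two laws of $(Y_1,Z_1)$ differ only through $\sigma_l*\varphi$, so their total variation distance is at most $\|(h\sigma)*\varphi\|_1$. Taylor's formula and (16) give

$$\|(h\sigma)*\varphi\|_1\le\frac{\|\varphi^{(N+1)}\|_1}{(N+1)!}\le\frac1{\sqrt{(N+1)!}}.$$

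The last step uses the Cauchy–Schwarz inequality and the Hermite identity $\int(\varphi^{(j)})^2/\varphi=j!$.

Take $N=\lceil3\log n/\log\log n\rceil$. Then $n/\sqrt{(N+1)!}\to0$, so for large $n$ the two laws of the whole sample are at total variation distance at most $1/2$. The two mean absolute errors of any estimate then sum to at least $\delta/2$. Since $\delta$ is of order $\rho_n$, this proves (b). ∎

## REFERENCES

1. Adams, T. M. and Nobel, A. B. (1998), *On density estimation from ergodic processes*, Ann. Probab. **26**, 794–804.
2. Bongiorno, E. G. and Goia, A. (2017), *Some insights about the small ball probability factorization for Hilbert random elements*, Statist. Sinica **27**, 1949–1965.
3. Borwein, P. and Erdélyi, T. (1995), *Polynomials and Polynomial Inequalities*, New York: Springer.
4. Ferraty, F., Kudraszow, N. and Vieu, P. (2012), *Nonparametric estimation of a surrogate density function in infinite-dimensional spaces*, J. Nonparametr. Stat. **24**, 447–464.
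5. Ferraty, F. and Vieu, P. (2006), *Nonparametric Functional Data Analysis*, New York: Springer.
6. Garnett, J. B. (1981), *Bounded Analytic Functions*, New York: Academic Press.
7. Gassiat, É., Le Corff, S. and Lehéricy, L. (2022), *Deconvolution with unknown noise distribution is possible for multivariate signals*, Ann. Statist. **50**, 303–323.
8. Greblicki, W., Krzyżak, A. and Pawlak, M. (1984), *Distribution-free pointwise consistency of kernel regression estimate*, Ann. Statist. **12**, 1570–1575.
9. Lepski, O., Nemirovski, A. and Spokoiny, V. (1999), *On estimation of the $L_r$ norm of a regression function*, Probab. Theory Related Fields **113**, 221–253.
10. MacQueen, J., *Estimating Relative Density on a Metric Space*, University of California, Los Angeles.
11. Meister, A. (2007), *Deconvolving compactly supported densities*, Math. Methods Statist. **16**, 63–76.
12. Mhaskar, H. N. and Saff, E. B. (1985), *Where does the sup norm of a weighted polynomial live?*, Constr. Approx. **1**, 71–91.
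13. Xu, G., Liu, H., Tong, L. and Kailath, T. (1995), *A least-squares approach to blind channel identification*, IEEE Trans. Signal Process. **43**, 2982–2993.
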